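# Tight Gap-Free Shadowing of Oja's Flow by Gradient Descent for Eigenvalue Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian gradient descent (RGD) and Oja's rule discretize the same differential equation, Oja's flow [Ding *et al.*, 2020]. We ask whether they follow this flow for all time, through every saddle point they pass. We prove that they do, with no eigengap assumption and no dependence on the size of the matrix. For a $d$-dimensional subspace and stepsize $h/\lambda_1$, every trajectory of either algorithm stays within $O(h\sqrt d)$ of an exact trajectory of the flow, and the squared distances sum to $O(hd)$. Conversely, every trajectory of the flow is followed in this way by a trajectory of each algorithm. Both orders are tight. The results cover $h<2$ for RGD and $h\le\frac14$ for Oja's rule. The proofs use a linear least-squares problem, an energy estimate for its adjoint, and a Borsuk–Ulam argument.

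## 1 Introduction

Gradient methods are among the simplest ways to compute leading eigenvectors of a positive semidefinite (PSD) matrix $A$. For a single vector, [Ding *et al.*, 2020] proved that RGD and the deterministic Oja's rule converge in $O(\frac1\Delta\ln\frac n\epsilon)$ iterations, where $\Delta$ is the relative eigengap. They also noted that both algorithms are numerical integrators of Oja's flow. This flow is explicit: it carries a subspace along by $e^{sA}$, so its samples are iterates of a power method. Their proofs, however, make no use of it, and they leave the block case with a linear rate for the flow and a sublinear rate for the algorithms.

This raises a question that comes before any convergence rate.

*Is the entire trajectory of RGD, or of Oja's rule, close to a single trajectory of Oja's flow?*

Two obstacles suggest a negative answer. Saddle points amplify discretization errors, so an algorithm and the flow separate when they start at the same point. The usual remedy, called *shadowing*, lets the flow start at a nearby point. But shadowing lemmas lose the inverse of the weakest contraction or expansion rate. Here these rates are differences of eigenvalues, which can be arbitrarily small or zero.

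We show that the answer is nevertheless positive, with absolute constants. In the setting of [Ding *et al.*, 2020], where RGD has stepsize $1/\lambda_1$, our result says that for every $A$ and every starting vector there is a vector $\mathbf y$ with
$$\sum_{t=0}^\infty\sin^2\angle\big(\mathbf x_t,\;e^{tA/\lambda_1}\mathbf y\big)\le1 .$$

Our contributions are the following.

- We prove that RGD and Oja's flow shadow each other for every block size and every spectrum, at every stepsize below the stability threshold (*Theorem 1*).
- We prove the same for Oja's rule at stepsizes up to $1/(4\lambda_1)$, although its iterates leave the manifold (*Theorem 2*).
- We give matching lower bounds and show that the initial point must be allowed to move (*Theorem 3*).
- We deduce a shadowing theorem for symmetric matrix factorization that is independent of the condition number and the initialization scale. We also transfer the flow's linear rate to both block algorithms.

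## 2 Related Works

Rates for RGD on the sphere appear in [Xu *et al.*, 2018; Ding *et al.*, 2020; Xu and Li, 2021], and on the Grassmannian in [Alimisis and Vandereycken, 2022]. Oja's rule [Oja, 1982; Oja, 1989] was studied through invariant sets by [Yi *et al.*, 2005], and we use a matrix version of that idea. The flow is analyzed in [Yan *et al.*, 1994; Chen *et al.*, 1998; Tsuzuki and Ohki, 2025]. These works bound the distance to the solution rather than the distance between discrete and continuous trajectories.

Comparisons of gradient descent with gradient flow from a common initial point deteriorate exponentially in the accumulated negative curvature [Elkabetz and Cohen, 2021]. Shadowing avoids this near a hyperbolic equilibrium [Beyn, 1987], and along paths on which the number of unstable directions does not increase [Chow and Van Vleck, 1994]. The work closest to ours is [Orvieto and Lucchi, 2019]. It proves shadowing for gradient descent on strongly convex functions and near nondegenerate saddles, with a radius inversely proportional to the smallest absolute Hessian eigenvalue.

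Globally, Lipschitz shadowing of arbitrary approximate trajectories is equivalent to structural stability [Palmer *et al.*, 2011]. No theorem about arbitrary approximate trajectories can give our bounds. If $d=1$ and $\lambda_1=\lambda_2$, the flow has a circle of equilibria. A sequence creeping around this circle has arbitrarily small one-step errors, yet no flow trajectory stays near it. We therefore have to use the structure of the errors that the two algorithms make. We know of no earlier all-time bound for them that is uniform in the spectrum, even for $d=1$.

Two ideas come from other fields. Our duality argument is modeled on the $L^2$ method of [Hörmander, 1965], with monotonicity of the Rayleigh quotient matrix in place of positive curvature. Our topological step is a known Borsuk–Ulam type theorem, used for example by [Živaljević and Vrećica, 1990].

## 3 Preliminaries and Main Results

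Let $A\ne0$ be an $n\times n$ PSD matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $1\le d<n$. Put
$$\mathrm{St}=\{X\in\mathbf R^{n\times d}:X^\top X=I\},\qquad \mathbf g(X)=(I-XX^\top)AX .$$
We consider three dynamics, all started in $\mathrm{St}$:
$$\begin{aligned}
&\textit{RGD:}&&X_{t+1}=\big(X_t+\eta\mathbf g(X_t)\big)\big(I+\eta^2\mathbf g(X_t)^\top\mathbf g(X_t)\big)^{-1/2},\\
&\textit{Oja's rule:}&&X_{t+1}=X_t+\eta\mathbf g(X_t),\\
&\textit{Oja's flow:}&&\dot Y(s)=\mathbf g(Y(s)).
\end{aligned}$$
For $d=1$ these are the dynamics of [Ding *et al.*, 2020]. Using the QR retraction in RGD gives the same subspaces. The flow stays in $\mathrm{St}$, and $Y(s)=e^{sA}Y(0)R(s)$, where $\dot R=-RY^\top AY$ and $R(0)=I$. Hence
$$\operatorname{span}Y(s)=e^{sA}\operatorname{span}Y(0).\tag1$$

Let $P_X$ be the orthogonal projector onto $\operatorname{span}X$. For matrices of rank $d$, put
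$$\operatorname{dist}(X,Y)=\|(I-P_Y)P_X\|_F=\tfrac1{\sqrt2}\|P_X-P_Y\|_F\le\sqrt d .$$
Its square is the sum of the squared sines of the principal angles. Throughout,
$$h=\eta\lambda_1,\qquad \varepsilon_t=\operatorname{dist}\big(X_t,Y(\eta t)\big).$$
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell^2$ norm of a sequence of vectors. The constants $C$ and $c$, and those in $O(\cdot)$ and $\Omega(\cdot)$, are positive and absolute.

**Theorem 1** (Shadowing for RGD). *Let $0<h<2$. For every RGD trajectory there is a flow trajectory, and for every flow trajectory there is an RGD trajectory, such that*
$$\sup_{t\ge0}\varepsilon_t\le2h\sqrt d,\qquad\sum_{t=0}^\infty\varepsilon_t^2\le\frac{hd}{2-h}.$$

Thus the root mean square sine of the principal angles never exceeds $2h$. RGD and the flow are unchanged by shifts of $A$, so the theorem holds for every symmetric matrix with $h=\eta(\lambda_1-\lambda_n)$.

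**Theorem 2** (Shadowing for Oja's rule). *Let $0<h\le\frac14$. For every trajectory of Oja's rule there is a flow trajectory, and for every flow trajectory there is a trajectory of Oja's rule, such that*
$$\sup_{t\ge0}\Big(\varepsilon_t+\big\|X_tX_t^\top-Y(\eta t)Y(\eta t)^\top\big\|_F\Big)\le Ch\sqrt d,\qquad\sum_{t=0}^\infty\varepsilon_t^2\le Chd .$$

**Theorem 3** (Tightness). *Let $n\ge2d$ and $A=\operatorname{diag}(I_d,0)$.*

1. *If $h\le c$, each algorithm has a trajectory for which every flow trajectory gives $\sup_t\varepsilon_t\ge ch\sqrt d$ and $\sum_t\varepsilon_t^2\ge chd$.*
2. *If $h\le c$, $d=1$, and $X_0=Y(0)$ is uniformly random, then each algorithm has $\sup_t\varepsilon_t\ge c\min\{1,h\ln n\}$ with probability $1-O(n^{-1/2})$.*
3. *If $h>2$, RGD has a trajectory for which every flow trajectory gives $\sum_t\varepsilon_t^2=\infty$.*

Section 4 proves a reduction common to both algorithms and then *Theorem 1*. Section 5 proves *Theorem 2*. Section 6 proves *Theorem 3* and gives the applications.

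## 4 Riemannian Gradient Descent

We first reduce shadowing to a linear inequality (*Lemma 1*) and then verify that inequality for RGD (*Lemma 2*).

Choose coordinates in which $B=\eta A$ is diagonal, so that $0\preceq B\preceq hI$. Put
$$H_t=X_t^\top BX_t,\qquad G_t=\eta\mathbf g(X_t)=BX_t-X_tH_t .$$
Both algorithms read $X_{t+1}=(X_t+G_t)N_t^{-1}$, with $N_t=(I+G_t^\top G_t)^{1/2}$ for RGD and $N_t=I$ for Oja's rule.

For $\mu\in[0,h]$ let $L_t=\mu I-H_t$. If $\mu=B_{ii}$ and $x_t,g_t\in\mathbf R^d$ are the transposed $i$-th rows of $X_t,G_t$, then
$$N_tx_{t+1}=(I+L_t)x_t,\qquad g_t=L_tx_t.\tag2$$
We keep the matrices $H_t,N_t$ produced by the algorithm and replace $I+L_t$ by $e^{L_t}=e^\mu e^{-H_t}$. The new recurrence is linear, and its solutions move subspaces exactly as the flow does.

Let $\phi(\ell)=(e^\ell-1-\ell)/\ell$, with $\phi(0)=0$. We say that a trajectory satisfies the *adjoint estimate* with constant $\kappa\ge1$ if the following holds. For every $\mu\in[0,h]$, every $T$, and all $w_0,\dots,w_{T+1}\in\mathbf R^d$ with $w_0=w_{T+1}=0$, the vectors
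$$v_t=N_t^{-1}w_{t+1},\qquad z_t=w_t-e^{L_t}v_t\qquad(0\le t\le T)\tag3$$
satisfy
$$\sum_{t=0}^T|\phi(L_t)v_t|^2\le\kappa^2\sum_{t=0}^T|z_t|^2.\tag4$$

**Lemma 1** (Reduction to the adjoint estimate). *Fix $A$, $\eta$ and one of the algorithms. Suppose that all its trajectories satisfy the adjoint estimate with constant $\kappa$, together with*
$$\sum_t\|G_t\|_F^2\le E,\qquad \sigma_{\min}(X_t)\ge\sigma>0,\qquad \sup_{t,\mu}\|e^{-L_t}N_t-I\|+\sup_{t,\mu}\|e^{-L_t}\phi(L_t)\|\le\gamma .$$
*Then, given either of $X_0,Y(0)\in\mathrm{St}$, the other can be chosen so that*
$$\sum_t\varepsilon_t^2\le\kappa^2E/\sigma^2,\qquad \sup_t\varepsilon_t^2\le2\gamma\kappa^2E/\sigma^2 .$$

When $Y(0)$ is given, we need the following known fact.

**Proposition 1** (Borsuk–Ulam theorem for frames). *A continuous map $F:\mathrm{St}\to\mathbf R^{(n-d)\times d}$ with $F(XQ)=F(X)Q$ for all orthogonal $Q$ has a zero.*

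Indeed, such maps are the sections of a vector bundle of rank $d(n-d)$ over the Grassmannian, a closed manifold of the same dimension. The section given by the last $n-d$ rows of $X$ has exactly one zero, which is transversal. So the mod 2 Euler number is one, and every section vanishes somewhere.

*Proof of Lemma 1.* Fix a trajectory and a horizon $T$.

*Least squares.* Fix a row. Let $\mathcal S$ be the $d$-dimensional space of sequences $(y_t)_{t=0}^T$ with $N_ty_{t+1}=e^{L_t}y_t$. Let $y$ be the orthogonal projection of $(x_t)_{t=0}^T$ onto $\mathcal S$, and put $z=x-y$. Starting from $w_{T+1}=0$, define $v_t$ and $w_t$ backwards by (3). For any sequence $\xi$, summation by parts gives
$$\sum_{t=0}^T\langle z_t,\xi_t\rangle=\langle w_0,\xi_0\rangle+\sum_{t=0}^{T-1}\big\langle v_t,\,N_t\xi_{t+1}-e^{L_t}\xi_t\big\rangle .$$
For $\xi\in\mathcal S$ both sums vanish, and $\xi_0$ is arbitrary. Hence $w_0=0$ and (4) applies. Taking $\xi=x$ and using (2),
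$$\|z\|^2=-\sum_{t<T}\langle\phi(L_t)v_t,g_t\rangle\le\kappa\|z\|\|g\| .$$
Assemble the rows $y_t^\top$ into a matrix $\hat Y_t$, and let $Z_t=X_t-\hat Y_t$. Summing $\|z\|^2\le\kappa^2\|g\|^2$ over the rows gives
$$\sum_{t=0}^T\|Z_t\|_F^2\le\kappa^2E.\tag5$$

*The uniform bound.* In each row, $N_tz_{t+1}=e^{L_t}z_t-\phi(L_t)g_t$. Equivalently,
$$z_t-z_{t+1}=(e^{-L_t}N_t-I)z_{t+1}+e^{-L_t}\phi(L_t)g_t .$$
Thus $\sum_{t<T}\|Z_t-Z_{t+1}\|_F^2\le\gamma^2\kappa^2E$. By Cauchy–Schwarz and (5), the total variation of $\|Z_t\|_F^2$ is at most $2\gamma\kappa^2E$. Its minimum is at most $\kappa^2E/(T+1)$. Therefore
$$\max_{t\le T}\|Z_t\|_F^2\le\Big(2\gamma+\frac1{T+1}\Big)\kappa^2E.\tag6$$

*Matching with the flow.* We have $\hat Y_{t+1}=e^B\hat Y_te^{-H_t}N_t^{-1}$, so $\operatorname{span}\hat Y_t=e^{tB}\operatorname{span}\hat Y_0$. Suppose that
$$\operatorname{span}\hat Y_0\subseteq\operatorname{span}Y(0).\tag7$$
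By (1), $\operatorname{span}\hat Y_t\subseteq\operatorname{span}Y(\eta t)$. Hence, for $t\le T$,
$$\sigma\varepsilon_t\le\|(I-P_{Y(\eta t)})X_t\|_F\le\|Z_t\|_F.\tag8$$

If $X_0$ is given, some $Y(0)\in\mathrm{St}$ satisfies (7), since $\hat Y_0$ has rank at most $d$.

If $Y(0)$ is given, let $Y_\perp$ be an orthonormal basis of its orthogonal complement, and set $F(X_0)=Y_\perp^\top\hat Y_0$. Each space $\mathcal S$ has a basis depending continuously on $X_0$, so $F$ is continuous. Replacing $X_0$ by $X_0Q$ replaces $X_t,H_t,N_t$ by $X_tQ,\ Q^\top H_tQ,\ Q^\top N_tQ$, and so replaces $\hat Y_0$ by $\hat Y_0Q$. By *Proposition 1*, $F$ has a zero, and that zero satisfies (7).

Finally, let $T\to\infty$ along a subsequence on which the chosen initial points converge in the compact set $\mathrm{St}$. Each $\varepsilon_t$ is continuous in $(X_0,Y(0))$, so the bounds given by (5), (6) and (8) pass to the limit. □

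**Remark 1** (Restarting). The construction of $Y(0)$ uses only the given trajectory and does not need its first point to be orthonormal. A tail $(X_t)_{t\ge t_0}$ inherits the adjoint estimate, by padding $w$ with zeros. So each tail has its own shadowing flow trajectory, with $E$ replaced by $\sum_{t\ge t_0}\|G_t\|_F^2$.

**Lemma 2** (Adjoint estimate for RGD). *For $h<2$, every RGD trajectory satisfies the adjoint estimate with $\kappa=1$. Moreover,*
$$\operatorname{tr}H_{t+1}-\operatorname{tr}H_t\ge(2-h)\|G_t\|_F^2 .$$

*Proof of Lemma 2.* Since $X_t^\top G_t=0$ and $G_t^\top BX_t=G_t^\top G_t$,
$$\begin{aligned}N_tL_{t+1}N_t&=(X_t+G_t)^\top(\mu I-B)(X_t+G_t)\\&=L_t-G_t^\top\big((2-\mu)I+B\big)G_t\;\preceq\; L_t-(2-h)G_t^\top G_t.\end{aligned}\tag9$$
For $\mu=h$ we have $L_{t+1}\succeq0$. As $N_t^2\succeq I$, this gives $\operatorname{tr}L_{t+1}\le\operatorname{tr}(N_tL_{t+1}N_t)$, and the trace inequality follows.

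Next we claim that for real numbers $v,z,\ell$ with $|\ell|\le2$, and $w=e^\ell v+z$,
$$\ell(w^2-v^2)+3z^2\ge3\phi(\ell)^2v^2.\tag{10}$$
Put
$$u=\ell e^\ell v,\qquad \alpha=2\int_0^1e^{-2s\ell}\,ds,\qquad\beta=\int_0^1se^{-s\ell}\,ds .$$
Then $\phi(\ell)v=\beta u$, and $\beta^2\le\alpha/6$ by Cauchy–Schwarz. We also have $\alpha\ge2/(\ell+3)$. For $\ell\le0$ this follows from $\alpha\ge2$, and for $0<\ell\le2$ from $\alpha=(1-e^{-2\ell})/\ell\ge2/(1+2\ell)$. The left side of (10) equals
$$\alpha u^2+2uz+(\ell+3)z^2\ge\Big(\alpha-\frac1{\ell+3}\Big)u^2\ge\frac\alpha2u^2\ge3\beta^2u^2,$$
which proves the claim.

Since $\|L_t\|\le h<2$, we may apply (10) in an eigenbasis of $L_t$. By (9), $\langle v_t,L_tv_t\rangle\ge\langle w_{t+1},L_{t+1}w_{t+1}\rangle$. Hence
$$3|\phi(L_t)v_t|^2\le3|z_t|^2+\langle w_t,L_tw_t\rangle-\langle w_{t+1},L_{t+1}w_{t+1}\rangle .$$
The last two terms telescope to zero, which gives (4) with $\kappa=1$. □

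*Proof of Theorem 1.* Since $0\le\operatorname{tr}H_t\le hd$, *Lemma 1* applies with $\kappa=\sigma=1$ and $E=hd/(2-h)$. This gives the bound on the sum.

For $h\ge\frac12$, the uniform bound follows from $\varepsilon_t\le\sqrt d$. Let $h\le\frac12$. From $G_t=(I-X_tX_t^\top)(B-\frac h2I)X_t$ we get $\|G_t\|\le h/2$, and so $\|N_t-I\|\le h^2/8$. Therefore
$$\|e^{-L_t}N_t-I\|\le e^h(1+h^2/8)-1\le\tfrac32h .$$
Also $|e^{-\ell}\phi(\ell)|=|\ell|\beta\le he^h/2\le h$ for $|\ell|\le h$. We may thus take $\gamma=\frac52h$, and $\varepsilon_t^2\le5h\cdot\frac23hd\le4h^2d$. □

## 5 Oja's Rule

Without a retraction the monotonicity (9) fails, because of the defect $W_t=X_t^\top X_t-I$. We first confine this defect to an invariant set and then absorb it into the adjoint estimate.

In this section $h\le\frac14$. We omit the index $t$ and mark time $t+1$ by a prime. From $X^\top G=-WH$ and $BX=G+XH$ we obtain
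$$W'=W-WH-HW+G^\top G,\qquad H'=H+K-2HWH,\tag{11}$$
where $K=G^\top(2I+B)G$.

**Lemma 3** (Invariant set and energy). *Along Oja's rule, $-\frac12H\preceq W\preceq\frac12H$. Consequently*
$$\|H\|\le\tfrac87h\le\tfrac27,\qquad\|W\|\le\tfrac47h\le\tfrac17,\qquad\|G\|\le0.31.\tag{12}$$
*Moreover, $J=\operatorname{tr}((I-W)H)$ satisfies $J'-J\ge\|G\|_F^2$, and $\sum_t\|G_t\|_F^2\le2hd$.*

*Proof of Lemma 3.* The two matrix inequalities hold initially, since $W_0=0$. Assume them at time $t$. Then $X^\top X-I\preceq\frac h2X^\top X$, so $\|X\|^2\le\frac87$. This gives the bounds on $H$ and $W$. Writing $G=(B-\frac17I)X-X(H-\frac17I)$ gives $\|G\|\le\frac27\sqrt{8/7}\le0.31$. By (11),
$$\begin{aligned}
W'-\tfrac12H'&=(I-H)(W-\tfrac12H)(I-H)-H(I-\tfrac12H)H-\tfrac12G^\top BG\preceq0,\\
W'+\tfrac12H'&=(I-H)(W+\tfrac12H)(I-H)+H(I-\tfrac12H-2W)H+G^\top G+\tfrac12K\succeq0 .
\end{aligned}$$
This completes the induction.

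Now substitute (11) into $J'-J=\operatorname{tr}((I-W')(H'-H))-\operatorname{tr}((W'-W)H)$. The result is
$$J'-J=\operatorname{tr}\big((I-W')K\big)+2\operatorname{tr}\big(W(H-2H^2)WH\big)-\operatorname{tr}\big(G^\top G(H-2HWH)\big).$$
The first trace is at least $\frac{12}7\|G\|_F^2$. The second is nonnegative, because $H$ and $H-2H^2$ are PSD. The third is at most $(\frac27+\frac8{343})\|G\|_F^2$. Hence $J'-J\ge\|G\|_F^2$. The last claim follows from $0\le J\le(\frac87)^2hd$. □

**Lemma 4** (Adjoint estimate for Oja's rule). *Every trajectory of Oja's rule satisfies the adjoint estimate with an absolute constant $\kappa$.*

*Proof of Lemma 4.* Here $v_t=w_{t+1}$. For $0\le t\le T$ define
$$a=Lv,\qquad b=Gv,\qquad p=(e^L-I)v,\qquad m=\mu Wv,\qquad u=Ww,$$
so that $w=v+p+z$. The spectrum of $L$ lies in $[-\frac27,\frac14]$. On this interval,
$$|\phi(\ell)|\le\min\{\tfrac17,|\ell|\},\qquad \ell(e^{2\ell}-1)\ge\tfrac32\ell^2 .$$
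The two numerical constants can be checked at the endpoints, since $\phi(\ell)$ and $(e^{2\ell}-1)/\ell$ are increasing. As $p=a+\phi(L)a$, we have $|p-a|\le\frac17|a|$ and $|p|\le\frac87|a|$. Also $|\phi(L)v|\le|a|$, so it suffices to prove $\|a\|=O(\|z\|)$.

*The defect term.* By (11) and $Hv=\mu v-a$,
$$u'=W'v=(I-H-\mu I)Wv+Wa+G^\top b .$$
Substituting $Wv=u-Wp-Wz$ gives
$$u'=(I-H-\mu I)(u-Wz)+(H+\mu I)Wp+W(a-p)+G^\top b .$$
We have $\|I-H-\mu I\|\le1-\mu$ and $\|H+\mu I\|\le\frac{15}{28}$. Since $w_0=w_{T+1}=0$, the sequences $u$ and $u'$ have the same $\ell^2$ norm. The triangle inequality and (12) yield
$$\mu\|u\|\le\tfrac{37}{343}\|a\|+0.31\|b\|+\tfrac17\|z\| .$$
Since $m=\mu u-\mu W(p+z)$ and $\mu\|W\|\le\frac1{28}$, it follows that
$$\|m\|\le0.15\|a\|+0.31\|b\|+0.18\|z\|.\tag{13}$$

*The telescoping sum.* Let $M=L+\mu W$, so that $\|M\|\le1$. By (11),
$$M-M'=G^\top\big((2-\mu)I+B\big)G+LWH+HWL .$$
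Using $WHv=m-Wa$, we get
$$\langle v,(M-M')v\rangle\ge\tfrac74|b|^2+2\langle a,m\rangle-2\langle a,Wa\rangle .$$
Expanding $w=e^Lv+z$, we also get
$$\begin{aligned}\langle w,Mw\rangle-\langle v,Mv\rangle={}&\langle v,L(e^{2L}-I)v\rangle+2\langle m,p\rangle+\mu\langle p,Wp\rangle\\&+2\langle z,a+m+Mp\rangle+\langle z,Mz\rangle .\end{aligned}$$
The left sides of these two displays add up to $\langle w_t,M_tw_t\rangle-\langle w_{t+1},M_{t+1}w_{t+1}\rangle$, whose sum over $t$ is zero. Since $\frac27+\frac1{28}(\frac87)^2\le\frac13$, we obtain
$$\tfrac32\|a\|^2+\tfrac74\|b\|^2\le\tfrac{30}7\|a\|\|m\|+\tfrac13\|a\|^2+O\big(\|z\|(\|a\|+\|m\|+\|z\|)\big).$$
Inserting (13) gives
$$\tfrac12\|a\|^2-\tfrac43\|a\|\|b\|+\tfrac74\|b\|^2\le O\big(\|z\|(\|a\|+\|b\|+\|z\|)\big).$$
The quadratic form on the left is positive definite, because $(\frac43)^2<4\cdot\frac12\cdot\frac74$. Hence $\|a\|+\|b\|=O(\|z\|)$. □

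*Proof of Theorem 2.* By *Lemmas 3* and *4*, *Lemma 1* applies with $\kappa=O(1)$, $E=2hd$ and $\sigma^2=\frac67$. Since $N_t=I$ and $\|L_t\|\le\frac87h$, we may take $\gamma=O(h)$. This proves both bounds on $\varepsilon_t$. The remaining bound follows from $\|X_tX_t^\top-P_{X_t}\|_F=\|W_t\|_F\le h\sqrt d$. □

*Table 1* collects the bounds.

| | Stepsize | $\sup_t\varepsilon_t$ | $\sum_t\varepsilon_t^2$ |
|---|---|---|---|
| RGD (*Thm 1*) | $h<2$ | $\le2h\sqrt d$ | $\le hd/(2-h)$ |
| Oja's rule (*Thm 2*) | $h\le1/4$ | $O(h\sqrt d)$ | $O(hd)$ |
| Lower bound for both (*Thm 3*) | $h\le c$ | $\Omega(h\sqrt d)$ | $\Omega(hd)$ |

Table 1: Worst-case distance to a best flow trajectory.

## 6 Examples and Applications

We begin with an example on which all three dynamics can be computed.

*Proof of Theorem 3.* Let $V$ consist of the first $d$ coordinate vectors. Take $V_0\in\mathrm{St}$ with $AV_0=0$, and start at $X_0=\cos\theta_0V+\sin\theta_0V_0$. Both algorithms preserve the form $X_t=\rho_t(\cos\theta_tV+\sin\theta_tV_0)$, with
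$$\tan\theta_{t+1}=\frac{1-h\rho_t^2\cos^2\theta_t}{1+h-h\rho_t^2\cos^2\theta_t}\tan\theta_t.\tag{14}$$
Here $\rho_t=1$ for RGD, and $\rho_t^2=1+O(h)$ for Oja's rule by *Lemma 3*. For small $h$ and $\theta_0\in(0,\pi/2)$, the quantity $\tau_t=\ln\tan\theta_t$ therefore obeys
$$\tau_{t+1}=\tau_t-h-\tfrac12h^2\cos2\theta_t+O(h^3).\tag{15}$$

Let $\psi(\tau)=1/(1+e^{2\tau})$. Then $V^\top P_{X_t}V=\psi(\tau_t)I$. By (1), for any flow trajectory the eigenvalues of $V^\top P_{Y(\eta t)}V$ are $\psi(\omega_j-ht)$, for some constants $\omega_1,\dots,\omega_d\in[-\infty,\infty]$. Hence
$$2\varepsilon_t^2\ge\sum_{j=1}^d\big(\psi(\tau_t)-\psi(\omega_j-ht)\big)^2 .$$
The function $\psi$ is monotone, and its derivative is bounded away from zero on bounded sets. So whenever $\tau_t=O(1)$,
$$\varepsilon_t^2=\Omega\Big(\sum_{j=1}^d\min\{1,\,|\tau_t+ht-\omega_j|^2\}\Big).\tag{16}$$

*Part 1.* Take $\theta_0=\pi/6$ and $k=\lceil1/h\rceil$. By (15), $\tau_t=O(1)$ for $t\le2k$, and $\tau_t+ht$ decreases by at least $h^2/5$ per step. For each $j$ and each $t<k$, this quantity thus differs from $\omega_j$ by at least $h/10$ at time $t$ or at time $t+k$. By (16), $\varepsilon_t^2+\varepsilon_{t+k}^2=\Omega(h^2d)$ for all $t<k$. Both lower bounds follow.

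*Part 2.* Since $\mathbf E\cos^2\theta_0=1/n$, we have $\tau_0\ge\frac14\ln n$ with probability $1-O(n^{-1/2})$. We may assume that $n$ is large. The common initial point gives $\omega_1=\tau_0$. Let $t$ be the first time with $\theta_t<\pi/3$. Each earlier step lowers $\tau_s$ by at most $h$ and raises $\tau_s+hs$ by at least $h^2/5$. Therefore $\tau_t=O(1)$ and
$$\tau_t+ht-\omega_1\ge\tfrac h5\big(\tau_0-\ln\sqrt3\big).$$
Now apply (16).

*Part 3.* Take $\cos2\theta_0=2/h$. The factor in (14) equals $-1$, so RGD alternates between two distinct subspaces. Along the flow, $\frac d{ds}\operatorname{tr}(Y^\top AY)=2\|\dot Y\|_F^2$ is integrable, so the distance between consecutive samples tends to zero. Hence $\varepsilon_t\not\to0$. □

Our first application is to the loss $\frac14\|UU^\top-A\|_F^2$, where $U\in\mathbf R^{n\times d}$ and $d\ge1$ is arbitrary. Gradient descent and gradient flow are
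$$U_{t+1}=U_t+\eta(A-U_tU_t^\top)U_t,\qquad \tfrac d{ds}\bar U=(A-\bar U\bar U^\top)\bar U .$$
Call an initial point *admissible* if $UU^\top\preceq A$. This includes arbitrarily small initial points in the range of $A$, whose trajectories can linger near many saddles.

**Corollary 1** (Matrix factorization). *Let $h\le\frac14$. For every admissible $U_0$ there is an admissible $\bar U(0)$, and conversely, such that*
$$\sup_{t\ge0}\big\|A^{-1/2}\big(U_tU_t^\top-\bar U(\eta t)\bar U(\eta t)^\top\big)A^{-1/2}\big\|_F\le Ch\sqrt d .$$
*If $A$ is singular, $A^{-1/2}$ denotes the pseudoinverse of $A^{1/2}$.*

*Proof of Corollary 1.* The map $X\mapsto U=A^{1/2}X$ takes Oja's rule to gradient descent and Oja's flow to gradient flow. It maps $\{\|X\|\le1\}$ onto the admissible set.

The matrices with $\|X\|\le1$ are exactly the top blocks of $(n+d)\times d$ matrices with orthonormal columns, as one sees by appending $(I-X^\top X)^{1/2}$. Under Oja's rule or flow for $\operatorname{diag}(A,0_d)$, the top block follows the rule or flow for $A$. Apply *Theorem 2* to the enlarged matrix and restrict to this block. □

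Our second application transfers the flow's rate to the algorithms. Let $V\in\mathrm{St}$ span the top $d$ eigenvectors, and assume $\Delta=(\lambda_d-\lambda_{d+1})/\lambda_1>0$. Let $\theta(X)$ be the largest principal angle between $X$ and $V$.

**Corollary 2** (Transfer of the linear rate). *If $h\sqrt d\le c\cos\theta(X_0)$, then for $\epsilon\in(0,1)$ both algorithms reach $\operatorname{dist}(X_t,V)^2+\|X_t^\top X_t-I\|_F^2\le\epsilon^2$ within*
$$O\Big(\frac1{h\Delta}\ln\frac{2d}{\epsilon\cos\theta(X_0)}\Big)$$
*iterations.*

*Proof of Corollary 2.* Let $V_\perp$ contain the remaining eigenvectors. The singular values of $V_\perp^\top Y(V^\top Y)^{-1}$ are the tangents of the principal angles. By (1), the Frobenius norm of this matrix contracts by $e^{-h\Delta t}$ in time $\eta t$. Thus
$$\operatorname{dist}(Y(\eta t),V)\le e^{-h\Delta t}\,\frac{\operatorname{dist}(Y(0),V)}{\cos\theta(Y(0))}.\tag{17}$$
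Put $r_t^2=\operatorname{dist}(X_t,V)^2+\|W_t\|_F^2$, where $W_t=0$ for RGD. For small $c$, the flow trajectory from *Theorem 1* or *2* has $\cos\theta(Y(0))\ge\frac12\cos\theta(X_0)$. By (17) and $\varepsilon_t+\|W_t\|_F=O(h\sqrt d)$, we get $r_T\le\frac14$ for some $T=O\big(\frac1{h\Delta}\ln\frac{2d}{\cos\theta(X_0)}\big)$.

Now take any $T$ with $r_T\le\frac14$. For both algorithms, $J_{t+1}-J_t\ge\|G_t\|_F^2$ and
$$J=\operatorname{tr}(BP_X)-\operatorname{tr}\big(B(P_X-XX^\top)^2\big).$$
Also $0\le\operatorname{tr}(B(P_V-P_X))\le h\operatorname{dist}(X,V)^2$. Hence $\sum_{t\ge T}\|G_t\|_F^2\le hr_T^2$. By *Remark 1*, the tail is shadowed within $Chr_T$. For small $c$, (17) then gives
$$\operatorname{dist}(X_{T+t},V)\le(3e^{-h\Delta t}+Ch)\,r_T\le\tfrac45 .$$
It follows that $H_{T+t}\succeq\frac9{25}\cdot\frac67\,\eta\lambda_dI\succeq\frac14h\Delta I$. For Oja's rule, (11) now yields
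$$\|W_{T+t}\|_F\le e^{-h\Delta t/2}r_T+hr_T^2 .$$
So $r_{T+t}\le r_T/2$ for $t\ge6/(h\Delta)$. Repeating this step proves the claim. □

The stepsize condition in *Corollary 2* involves no eigengap. By comparison, the trajectory analysis of [Chen *et al.*, 2023] for matrix factorization assumes $h=O(\Delta^2)$. For a random start, however, our condition makes $h$ polynomially small in $n$. The corollary therefore does not replace the constant-stepsize rates of [Ding *et al.*, 2020] for $d=1$.

## 7 Conclusions

RGD and Oja's rule have the same trajectories as Oja's flow, up to a uniform error $O(h\sqrt d)$ and a total squared error $O(hd)$. These orders are tight and depend on neither the spectrum nor the ambient dimension. No gap is needed because the local error $\phi(L_t)L_tx_t$ contains two factors of $L_t$. One is controlled by the increase of the objective, and the other by the adjoint estimate.

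We do not know whether the largest principal angle alone admits a bound $O(h)$ independent of $d$. We have also not determined the largest stepsize for which *Theorem 2* holds.

## References

[Alimisis and Vandereycken, 2022] F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.

[Beyn, 1987] W.-J. Beyn. On the numerical approximation of phase portraits near stationary points. *SIAM Journal on Numerical Analysis*, 24(5), 1987.

[Chen *et al.*, 1998] T. Chen, Y. Hua, and W.-Y. Yan. Global convergence of Oja's subspace algorithm for principal component extraction. *IEEE Transactions on Neural Networks*, 9(1), 1998.

[Chen *et al.*, 2023] H. Chen, X. Chen, M. Elmasri, and Q. Sun. Gradient descent in matrix factorization: Understanding large initialization. arXiv:2305.19206, 2023.

[Chow and Van Vleck, 1994] S.-N. Chow and E. S. Van Vleck. A shadowing lemma approach to global error analysis for initial value ODEs. *SIAM Journal on Scientific Computing*, 15(4), 1994.

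[Ding *et al.*, 2020] Q. Ding, K. Zhou, and J. Cheng. Tight convergence rate of gradient descent for eigenvalue computation. In *IJCAI*, 2020.

[Elkabetz and Cohen, 2021] O. Elkabetz and N. Cohen. Continuous vs. discrete optimization of deep neural networks. In *NeurIPS*, 2021.

[Hörmander, 1965] L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Mathematica*, 113, 1965.

[Oja, 1982] E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15(3), 1982.

[Oja, 1989] E. Oja. Neural networks, principal components, and subspaces. *International Journal of Neural Systems*, 1(1), 1989.

[Orvieto and Lucchi, 2019] A. Orvieto and A. Lucchi. Shadowing properties of optimization algorithms. In *NeurIPS*, 2019.

[Palmer *et al.*, 2011] K. J. Palmer, S. Yu. Pilyugin, and S. B. Tikhomirov. Lipschitz shadowing for flows. arXiv:1103.3210, 2011.

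[Tsuzuki and Ohki, 2025] D. Tsuzuki and K. Ohki. Global convergence of Oja's component flow for general square matrices and its applications. arXiv:2510.00801, 2025.

[Xu and Li, 2021] Z. Xu and P. Li. A comprehensively tight analysis of gradient descent for PCA. In *NeurIPS*, 2021.

[Xu *et al.*, 2018] Z. Xu, X. Cao, and X. Gao. Convergence analysis of gradient descent for eigenvector computation. In *IJCAI*, 2018.

[Yan *et al.*, 1994] W.-Y. Yan, U. Helmke, and J. B. Moore. Global analysis of Oja's flow for neural networks. *IEEE Transactions on Neural Networks*, 5(5), 1994.

[Yi *et al.*, 2005] Z. Yi, M. Ye, J. C. Lv, and K. K. Tan. Convergence analysis of a deterministic discrete time system of Oja's PCA learning algorithm. *IEEE Transactions on Neural Networks*, 16(6), 2005.

[Živaljević and Vrećica, 1990] R. T. Živaljević and S. T. Vrećica. An extension of the ham sandwich theorem. *Bulletin of the London Mathematical Society*, 22(2), 1990.
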